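# Gradient Penalties for Portfolio Optimization with Transaction Costs: A Short Proof of the Dual Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Smith (2011) bound the value of a dynamic portfolio problem using a penalty obtained by differentiating terminal utility at the optimal strategy of a modified model. The modified model has a concave objective and a convex set of trades containing the true set. Their main theorem says that this penalty is dual feasible and that the bound is exact when the two models coincide. It also says that, when modified wealth dominates true wealth, the bound is no larger than the value of the modified model.

We give a short proof of all three statements, under the finiteness and integrability assumptions of the original proof and without assuming differentiability. It uses the definition of concavity and the monotone convergence theorem. The same argument shows that, with power utility and nonnegative wealth, finiteness and integrability need only be assumed for the optimal strategy.

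*Subject Classifications:* Portfolio Optimization, Information Relaxations

## 1. Introduction

Portfolio problems with transaction costs and several risky assets can rarely be solved exactly, so investors rely on heuristics. Simulation shows how well a heuristic performs, but it takes an upper bound to show how far it may be from optimal. One way to obtain such a bound is to reveal the future to the investor and charge a penalty for acting on it. Rogers (2002) and Haugh and Kogan (2004) used this idea for American options, and Brown, Smith and Sun (2010) developed it for general stochastic dynamic programs.

Brown and Smith (2011) applied the approach to trading with transaction costs and introduced penalties based on the gradient of terminal utility. Their main theoretical result, Proposition 4.2, establishes the properties of these penalties. Its proof combines a first-order condition on the space of strategies, a theorem of Bertsekas (1973) on differentiating expectations, and the representation of directional derivatives by supergradients (Rockafellar 1970, Theorem 23.4). We know of no other proof of that proposition in its full generality.

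In this paper, we treat the difference quotients that define the derivative as penalties in their own right. Each is dual feasible by the definition of optimality, and the first of them cancels the investor's objective in the modified model. The quotients increase to the gradient penalty, and all three parts of the proposition follow. Our contributions are (i) this proof, which handles the smooth and nonsmooth cases together, and (ii) a clarification of the role of integrability.

The ingredients are classical. Monotonicity of difference quotients appears in Rockafellar (1970, Theorem 23.1), and combining it with monotone convergence is the usual way to prove results like that of Bertsekas. Mixing an optimal portfolio with a competitor is familiar from log-optimal investment; see, e.g., Bell and Cover (1988). A penalty that cancels the objective is used to prove strong duality in Brown, Smith and Sun (2010) and in Ye and Zhou (2013, Theorem 3). What shortens the proof is comparing the gradient penalty directly with such a cancelling penalty.

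There is also a literature on related penalties that are linear in the decisions. Brown and Smith (2014), reviewed in Brown and Smith (2022), construct them by linearizing approximate value functions. Rockafellar and Wets (1976) and Pennanen and Perkkiö (2016) give conditions for the existence of multipliers for the nonanticipativity constraints. Those results concern different constructions, and we neither use nor reprove them.

We describe the model in §2. In §3, we state the result, compare the two proofs and discuss integrability. The proofs are in the appendix.

## 2. The Portfolio Model

An investor holds cash and $n$ risky assets and trades at times $t=0,\ldots,T-1$. Cash earns the gross return $r_f>0$ and the risky assets earn random gross returns $\boldsymbol r_t\ge 0$. A trade $\boldsymbol a_t\in\mathbb R^n$ costs $\kappa(\boldsymbol a_t)$, where $\kappa\ge0$ is convex and $\kappa(\boldsymbol 0)=0$. From a given initial position, risky holdings and cash follow

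$$
\boldsymbol x_{t+1}=\boldsymbol r_{t+1}\cdot(\boldsymbol x_t+\boldsymbol a_t),\qquad
c_{t+1}=r_f\big(c_t-\mathbf 1'\boldsymbol a_t-\kappa(\boldsymbol a_t)\big),
$$

with the first product taken componentwise. Each post-trade position must lie in a closed convex set $\mathbb H_t$ that is preserved by adding cash.

For a return sequence $\boldsymbol r$, let $\mathbb A(\boldsymbol r)$ be the set of allowed trade sequences $\boldsymbol a$, and let $w_T(\boldsymbol a,\boldsymbol r)=\mathbf 1'\boldsymbol x_T+c_T$ be terminal wealth. Risky holdings are affine in $\boldsymbol a$ and cash is concave in $\boldsymbol a$. Hence $w_T$ is concave in $\boldsymbol a$ and $\mathbb A(\boldsymbol r)$ is convex.

A *scenario* $(\boldsymbol r,\boldsymbol z)$ consists of the returns and a sequence $\boldsymbol z$ of observed market states. Its distribution is arbitrary. A *feasible strategy* $\alpha$ measurably selects an element of $\mathbb A(\boldsymbol r)$ in each scenario and is nonanticipative: its trade at time $t$ depends only on what has been observed by then. We write $\mathcal A$ for the set of feasible strategies.

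The utility function $U:\mathbb R\to[-\infty,\infty)$ is nondecreasing and concave. We suppress the scenario and write

$$
u(\boldsymbol a)=U(w_T(\boldsymbol a,\boldsymbol r)).
$$

Thus $u(\alpha)$ is a random variable, and the investor maximizes $\mathbb E[u(\alpha)]$ over $\alpha\in\mathcal A$. As in Brown and Smith (2011), the expectations defining the objectives and bounds are assumed to exist.

## 3. Dual Bounds

### 3.1. Penalties and Weak Duality

A *penalty* is a function $\pi(\boldsymbol a)\in(-\infty,\infty]$ that may also depend on the scenario. It is *dual feasible* if $\mathbb E[\pi(\alpha)]\le0$ for all $\alpha\in\mathcal A$. For such a penalty and any $\alpha\in\mathcal A$, we have the weak duality bound of Brown, Smith and Sun (2010):

$$
\mathbb E[u(\alpha)]\;\le\;\mathbb E\Big[\sup_{\boldsymbol a\in\mathbb A(\boldsymbol r)}\{u(\boldsymbol a)-\pi(\boldsymbol a)\}\Big]. \tag{1}
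$$

Indeed, the left side is either $-\infty$ or at most $\mathbb E[u(\alpha)-\pi(\alpha)]$, and the trades chosen by $\alpha$ are candidates in the supremum.

### 3.2. Gradient-Based Penalties

A *modified model* consists of a wealth function $\hat w_T(\boldsymbol a,\boldsymbol r)$ that is concave in $\boldsymbol a$, together with convex sets $\hat{\mathbb A}(\boldsymbol r)\supseteq\mathbb A(\boldsymbol r)$. Let $\hat{\mathcal A}\supseteq\mathcal A$ be its feasible strategies and put $\hat u(\boldsymbol a)=U(\hat w_T(\boldsymbol a,\boldsymbol r))$. This function is concave because $U$ is nondecreasing and concave. We make the following assumption.

**(I)** *The function $\hat u$ is finite on $\hat{\mathbb A}(\boldsymbol r)$ in every scenario, and $\hat u(\alpha)$ is integrable for every $\alpha\in\hat{\mathcal A}$.*

Brown and Smith impose these conditions within their proof, which takes utility to be real-valued and assumes integrability in order to apply Bertsekas's theorem. We show in §3.4 that the result is false if integrability is simply omitted.

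Let $\hat\alpha^*$ maximize $\mathbb E[\hat u(\alpha)]$ over $\hat{\mathcal A}$. For $\boldsymbol a\in\hat{\mathbb A}(\boldsymbol r)$ and $0<\epsilon\le1$, define

$$
\pi_\epsilon(\boldsymbol a)=\frac{\hat u\big((1-\epsilon)\hat\alpha^*+\epsilon\boldsymbol a\big)-\hat u(\hat\alpha^*)}{\epsilon},
\qquad
\hat\pi(\boldsymbol a)=\lim_{\epsilon\downarrow0}\pi_\epsilon(\boldsymbol a). \tag{2}
$$

Where $\hat u$ is differentiable, $\hat\pi(\boldsymbol a)=\nabla\hat u(\hat\alpha^*)'(\boldsymbol a-\hat\alpha^*)$, which is the penalty in equation (29) of Brown and Smith (2011). In general, $\hat\pi$ is the directional derivative penalty in their equation (40).

To see why the quotients are useful, consider $\pi_1(\boldsymbol a)=\hat u(\boldsymbol a)-\hat u(\hat\alpha^*)$. This penalty takes away exactly what the investor gains in the modified model by departing from $\hat\alpha^*$, so it makes foresight worthless there. By concavity, $\hat\pi$ charges at least as much as $\pi_1$, while still charging nothing for following $\hat\alpha^*$.

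**Proposition 3.1. *Gradient-based penalties*** (Brown and Smith 2011, Proposition 4.2). *Let $\hat\alpha^*$ be optimal for a modified model satisfying (I). Then the limit in (2) exists in $(-\infty,\infty]$, and the following hold.*

1. *The penalty $\hat\pi$ is dual feasible.*

2. *If $\hat w_T=w_T$ and $\hat{\mathbb A}(\boldsymbol r)=\mathbb A(\boldsymbol r)$ for all $\boldsymbol r$, then (1) is an equality for $\alpha=\hat\alpha^*$ and $\pi=\hat\pi$.*

3. *If $w_T\le\hat w_T$, then in every scenario*
$$
\sup_{\boldsymbol a\in\mathbb A(\boldsymbol r)}\{u(\boldsymbol a)-\hat\pi(\boldsymbol a)\}\;\le\;\hat u(\hat\alpha^*). \tag{3}
$$

The leading example is the frictionless model. Setting $\kappa=0$ leaves risky holdings unchanged and can only increase cash, so it gives a modified model with $w_T\le\hat w_T$. Under (I), parts 1 and 3 then give a valid upper bound that is at most the frictionless optimal value.

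### 3.3. Comparison with the Original Proof

For part 1, the original proof introduces the directional derivative of expected utility on the space of strategies and applies a first-order optimality condition. It then moves the derivative inside the expectation using Bertsekas's theorem, which must be extended from finite to infinite dimensions. The proof in §A.1 takes expectations in (2) and passes to the limit. This is the same limiting step that underlies Bertsekas's theorem, so the saving here lies in removing the intermediate results.

The larger saving is in parts 2 and 3. For nonsmooth objectives, the original proof writes $\hat\pi$ as an infimum over supergradients, a representation that rests on the separation of convex sets. It then exchanges two maximizations, solves the inner problem for each supergradient, and reuses this argument for part 3. We replace all of these steps, and the separate first-order argument for smooth objectives, by the inequality $\hat\pi\ge\pi_1$. That inequality is already available from showing that the limit in (2) exists. No supergradient has to exist, and the finite dimension of the space of trades plays no role.

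### 3.4. The Role of Integrability

Part 1 can fail if some feasible strategies have expected utility $-\infty$, even when $U$ is smooth and the optimal value is finite. We give an example in §A.3. However, the proof needs an integrable lower bound for only one of the quotients. This is automatic in an important case.

**Proposition 3.2. *Power utility.*** *Let $U(w)=w^{1-\gamma}/(1-\gamma)$ for $w>0$, where $\gamma>0$ and $\gamma\ne1$, or let $U(w)=\ln w$. Define $U(0)$ as the limit from the right. Consider a modified model with $\hat w_T\ge0$ on $\hat{\mathbb A}(\boldsymbol r)$ and an optimal strategy $\hat\alpha^*$ for which $\hat u(\hat\alpha^*)$ is real-valued and integrable. Then the conclusions of Proposition 3.1 hold without (I).*

Wealth is nonnegative, for example, in the frictionless model without short sales or borrowing, whatever the distribution of returns.

## 4. Conclusion

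The gradient penalty is the increasing limit of a family of dual feasible penalties whose first member cancels the modified objective. Dual feasibility passes to the limit by monotone convergence, and the bound on the inner problem passes to the limit because the penalties increase. These two facts account for all three parts of Brown and Smith's result.

## A. Appendix

### A.1. Proof of the Main Result

The only outside result we use is the monotone convergence theorem: if random variables $X_k$ increase to $X$ and have a common integrable lower bound, then $\mathbb E[X_k]\to\mathbb E[X]$.

*Proof of Proposition 3.1.* Fix a scenario and $\boldsymbol a\in\hat{\mathbb A}(\boldsymbol r)$, and write $\boldsymbol a^\epsilon=(1-\epsilon)\hat\alpha^*+\epsilon\boldsymbol a$. For $0<\epsilon<\eta\le1$ we have $\boldsymbol a^\epsilon=(1-\epsilon/\eta)\hat\alpha^*+(\epsilon/\eta)\boldsymbol a^\eta$, so concavity of $\hat u$ gives $\pi_\epsilon(\boldsymbol a)\ge\pi_\eta(\boldsymbol a)$. Hence the limit in (2) exists, and

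$$
\hat u(\boldsymbol a)-\hat u(\hat\alpha^*)\;=\;\pi_1(\boldsymbol a)\;\le\;\pi_\epsilon(\boldsymbol a)\;\uparrow\;\hat\pi(\boldsymbol a)\qquad\text{as }\epsilon\downarrow0. \tag{4}
$$

Part 1: Let $\alpha\in\mathcal A$. The strategy $(1-\epsilon)\hat\alpha^*+\epsilon\alpha$ is nonanticipative and takes values in the convex set $\hat{\mathbb A}(\boldsymbol r)$. Optimality of $\hat\alpha^*$ therefore gives $\mathbb E[\pi_\epsilon(\alpha)]\le0$. Since $\pi_1(\alpha)$ is integrable by (I), monotone convergence along $\epsilon=1/k$ gives $\mathbb E[\hat\pi(\alpha)]\le0$.

Part 3: Since $U$ is nondecreasing, $u\le\hat u$. By (4), every $\boldsymbol a\in\mathbb A(\boldsymbol r)$ satisfies

$$
u(\boldsymbol a)-\hat\pi(\boldsymbol a)\;\le\;\hat u(\boldsymbol a)-\pi_1(\boldsymbol a)\;=\;\hat u(\hat\alpha^*).
$$

Part 2: When the models coincide, part 3 applies. The choice $\boldsymbol a=\hat\alpha^*$ is allowed and attains the bound (3), because $\hat\pi(\hat\alpha^*)=0$. Taking expectations gives equality in (1). □

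### A.2. Proof for Power Utility

*Proof of Proposition 3.2.* The derivation of (4) remains valid when $\hat u$ takes the value $-\infty$, because $\hat u(\hat\alpha^*)$ is finite. Let $w^*=\hat w_T(\hat\alpha^*,\boldsymbol r)$. Concavity and nonnegativity of $\hat w_T$ give $\hat w_T\big(\tfrac12\hat\alpha^*+\tfrac12\boldsymbol a,\boldsymbol r\big)\ge w^*/2$, and therefore

$$
\pi_{1/2}(\boldsymbol a)\;\ge\;2\big(U(w^*/2)-U(w^*)\big).
$$

The right side equals $2(2^{\gamma-1}-1)\hat u(\hat\alpha^*)$, or $-2\ln2$ for logarithmic utility, so it is finite and integrable. Thus $\hat\pi>-\infty$, and the proof of part 1 applies with $k\ge2$. In part 3, if $\hat u(\boldsymbol a)=-\infty$ then $u(\boldsymbol a)-\hat\pi(\boldsymbol a)=-\infty$. For every other $\boldsymbol a$, the argument is unchanged. Part 2 follows as before. □

### A.3. An Example without Integrability

Take $T=n=1$, $r_f=1$, $\kappa=0$, $x_0=0$ and $c_0=1$, with no constraints, and let the modified model equal the true one. Let $U(w)=-e^{-w}$, and let the return have density $Ce^{-r}(1+r)^{-4}$ on $r\ge0$, where $C$ is a normalizing constant. Then $u(a)=-e^{-1-a(r-1)}$, which is integrable for $a\ge-1$ and has expectation $-\infty$ for $a<-1$. Its derivative at $-1$ satisfies

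$$
\mathbb E[u'(-1)]=Ce^{-2}\int_0^\infty\frac{r-1}{(1+r)^4}\,dr=-\frac{Ce^{-2}}{6}<0.
$$

By concavity, $u(a)\le u(-1)+(a+1)u'(-1)$, so no $a\ge-1$ has higher expected utility than $-1$. Hence $\hat\alpha^*=-1$ is optimal and $\hat\pi(a)=(a+1)u'(-1)$. The feasible trade $a=-2$ has $\mathbb E[\hat\pi(-2)]=Ce^{-2}/6>0$, so $\hat\pi$ is not dual feasible.
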